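# The Exclusion–Inclusion Gap on Over-Refined Designs in Multiobjective Simulation Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study what equal-allocation search returns when its design is refined faster than its estimates. The algorithm averages $n$ replications at each of $m$ space-filling points and returns the points with nondominated averages. Existing guarantees for its exclusion–inclusion gap require $n/\ln m\to\infty$. For independent, identically distributed log-concave errors, we show that the two components of the gap have different thresholds. The inclusion error vanishes once $n/\ln\ln m\to\infty$. This threshold is sharp for Laplace errors, for which we find the exact constant. The exclusion error is governed by a convex body, a level set of the rate function of the errors: when $n$ has order $\ln m$, the algorithm loses the parts of the Pareto set that this body cannot touch from below. For normal errors, we give two-sided finite-sample bounds for every allocation and show that, when $n=o(\ln m)$, only approximate weighted-sum solutions are returned. For normal or Laplace errors and at least two objectives, the algorithm is consistent on all Lipschitz problems if and only if $n/\ln m\to\infty$. With one objective and normal errors, one replication suffices.

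## 1 Introduction

A common way to explore conflicting objectives in a simulation model is to simulate many candidate decisions and discard those that appear dominated. The procedure needs no preference weights. Without noise, it also recovers the nonconvex parts of the Pareto set, which weighted sums of the objectives miss (Ehrgott 2005).

Its user must divide a budget $b=mn$ between the number of candidates $m$ and the number of replications per candidate $n$. Covering even a moderate-dimensional feasible set takes many points, so it is tempting to make $m$ very large and keep $n$ small. The estimated objective vectors are then overoptimistic. It does not follow that the returned *decisions* are poor, because optimism that affects all competitors equally can cancel.

### 1.1 Error Analysis on Over-Refined Designs

Ondes and Hunter (2026) provide a way to make this distinction. Their *exclusion–inclusion gap* evaluates the true images of the returned decisions. It is the larger of an exclusion error, for leaving Pareto points uncovered, and an inclusion error, for returning dominated points. For a $q$-dimensional feasible set and sub-Gaussian errors, their Theorem 2 bounds both errors by
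$$O_p\big(m^{-1/q}+\sqrt{\ln m/n}\big).\tag{1}$$
The proof requires every estimate to be accurate, so the bound vanishes only if $n/\ln m\to\infty$. We call a design *over-refined* when this condition fails, and we ask: *on an over-refined design, which decisions are returned, and which of the two errors persists?*

We show that the estimates fill out the image set enlarged by a convex body. A decision survives when it contributes to the lower boundary of the enlarged set. Strictly dominated decisions do not contribute, but neither do Pareto optimal decisions in concavities that the body cannot enter.

### 1.2 Related Work

For one objective, Ensor and Glynn (1997) identify $n\asymp\ln m$ as the critical scale for the estimated optimal value under grid search, and Chia and Glynn (2013) develop a corresponding theory for random search. The selected decision can be consistent with one observation per point under sufficiently light tails; see Devroye and Krzyżak (2002). We borrow the critical scale and the large-deviations viewpoint from this literature. The loss of nonconvex regions has no single-objective counterpart.

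That large samples fill out deterministic shapes is classical (Davis et al. 1988). For Gaussian noise, Goldenshluger and Tsybakov (2004) and Brunel et al. (2021) use an enlargement of radius proportional to $\sqrt{2\ln m}$ to estimate endpoints and convex supports. Our Lemma 5 extends this idea to nonconvex images, uniformly in $n$. Fill and Naiman (2020) show that the Pareto frontier of $m$ independent vectors with $d$ independent standard exponential coordinates has width asymptotic to $(d-1)\ln\ln m$. Their result is the pure-noise antecedent of our inclusion threshold. These works concern the observed sample and what can be estimated from it, whereas we study the true images of its nondominated points.

### 1.3 Contributions

We replace uniform accuracy by a weaker event, which we call saturation, and derive two-sided bounds from it (Proposition 1). Saturation holds for every log-concave error law when $n/\ln\ln m\to\infty$ (Theorem 1), and it determines the limit of the gap when $n\asymp\ln m$ (Theorem 2). We then obtain finite-sample bounds for normal errors (Theorem 3), the weighted-sum limit (Corollary 1), the sharp inclusion constant for Laplace errors (Theorem 4), and a necessary and sufficient condition for consistency (Theorem 5).

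Table 1 summarizes the results. In it, a *notch* is a concave corner of the Pareto set, as defined in Subsection 3.1.

**Table 1: Limiting errors with at least two objectives**

| Replications | Inclusion error | Exclusion error |
|---|---|---|
| $n\gg\ln m$ | Zero | Zero |
| $n\sim(\ln m)/\theta$ | Zero | Given by Theorem 2; positive at a notch |
| $\ln\ln m\ll n\ll\ln m$ | Zero | Normal: that of weighted sums. Laplace: positive at a notch. Uniform on a cube: zero |
| $n\ll\ln\ln m$ | Normal: zero. Laplace: largest possible | Normal: at least that of weighted sums. Laplace: zero |

### 1.4 Notation and Terminology

For vectors, $\le$ and $<$ hold in every component, $\mathbf 1=(1,\dots,1)$, and $\|\cdot\|$ is the infinity norm. The weight simplex is $\Delta=\{w\ge0:w\cdot\mathbf 1=1\}$. We write $\mathbb D(\mathcal S,\mathcal T)=\sup_{s\in\mathcal S}\inf_{t\in\mathcal T}\|s-t\|$, and $\mathbb H$ is the Hausdorff distance. For compact $\mathcal S$, let $\mathcal S^\uparrow=\mathcal S+[0,\infty)^d$ and $\mathcal S^\downarrow=\mathcal S-[0,\infty)^d$.

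Limits are taken as $m\to\infty$ with $n=n(m)\ge1$, and all limit results also hold along subsequences. Random quantities converge in probability. Positive constants $c,C$ may change from line to line. They may depend on the problem, the design sequence, the error law, and tolerances fixed within a proof, but not on $m$, $n$, or the failure probability $\alpha$.

## 2 Problem Context

We minimize $f:\mathcal X\to\mathbb R^d$, with image set $\mathcal Y=f(\mathcal X)$ and Pareto set $\mathcal P$.

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^q$ is compact and convex with nonempty interior, and $f$ is Lipschitz. The designs $\mathcal X_m\subset\mathcal X$ are deterministic, $|\mathcal X_m|=m$, and $\mathbb D(\mathcal X,\mathcal X_m)\le Cm^{-1/q}$.*

**Assumption 2.** *Replication $j$ at $x$ returns $f(x)+Z_j(x)$. Over all $j$ and $x$, the errors are independent copies of a mean-zero vector $Z$ with a log-concave density on $\mathbb R^d$.*

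Assumption 2 allows dependence across objectives, and it covers the normal and Laplace models in the nonlinear experiments of Ondes and Hunter (2026). Unlike their upper bounds, it excludes common random numbers and error laws that vary with $x$.

Let $\bar Z(x)$ be the average of the $n$ errors at $x$, and let $\bar F(x)=f(x)+\bar Z(x)$. Algorithm 1 of Ondes and Hunter (2026) returns the design points whose estimates are nondominated in $\bar F(\mathcal X_m)$. Let $\mathcal A_m$ be the image of these points under $f$, and let $\mathcal P_m$ be the Pareto set of $f(\mathcal X_m)$. The gap is $G_m=\max\{G_m^{\rm ex},G_m^{\rm in}\}$, where
$$G_m^{\rm ex}=\mathbb D(\mathcal P^\uparrow,\mathcal A_m^\uparrow),\qquad G_m^{\rm in}=\mathbb D\big(\mathcal P^\uparrow,\operatorname{cl}((\mathcal A_m^{\downarrow})^c)\cap\mathcal P_m^\uparrow\big).$$
Using a $p$-norm changes these quantities by at most a factor $d^{1/p}$, so the norm does not affect whether they vanish.

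**Lemma 1 (Design Counts).** *There are constants $a,A>0$ such that the following hold for $\eta\ge Am^{-1/q}$ and $\bar\eta=\min\{\eta,1\}$. The set $\mathcal Y$ has an $\eta$-net with at most $A\bar\eta^{-q}$ points. For every $y\in\mathcal Y$, at least $am\bar\eta^q$ design points satisfy $\|f(x)-y\|\le\eta$.*

*Proof.* Let $\ell\ge1$ be a Lipschitz constant. The image of an $(\eta/\ell)$-net of $\mathcal X$ gives the first claim. For the second, write $y=f(x_0)$. By convexity, the part of $\mathcal X$ within $\eta/(2\ell)$ of $x_0$ has volume at least $c\bar\eta^q$. For large $A$, it is covered by cubes of volume at most $C/m$ centered at design points within $\eta/\ell$ of $x_0$. Comparing volumes proves the claim. ∎

## 3 Deterministic Bounds for the Exclusion–Inclusion Gap

### 3.1 Depth and Supported Points

For a nonempty compact set $\mathcal S$, define the *depth*
$$h_{\mathcal S}(v)=\max_{s\in\mathcal S}\min_k\,(v_k-s_k),$$
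a signed version of the suboptimality gap of Auer et al. (2016). Depth is 1-Lipschitz in $v$ and nondecreasing in both $v$ and $\mathcal S$. On $\mathcal S$, it is nonnegative and vanishes exactly at the weakly nondominated points. In particular, it is positive on the interior of $\mathcal S$. For $t\in\mathbb R$ and $r>0$, the definition gives
$$h_{\mathcal S}(v+t\mathbf 1)=h_{\mathcal S}(v)+t,\qquad h_{r\mathcal S}(rv)=rh_{\mathcal S}(v),\qquad h_{\mathcal S+\mathcal T}(v+v')\ge h_{\mathcal S}(v)+h_{\mathcal T}(v').\tag{2}$$

**Lemma 2 (Inclusion Error as Depth).** *Under Assumption 1,*
$$G_m^{\rm in}=\max\Big\{\max_{y\in\mathcal A_m}h_{\mathcal Y}(y),\ \mathbb D(\mathcal P^\uparrow,\mathcal P_m^\uparrow)\Big\},$$
*and the second term is at most $Cm^{-1/q}$.*

*Proof.* The distance from $v$ to a closed upper set is the least $t\ge0$ for which $v+t\mathbf 1$ belongs to the set. Hence the distance to an intersection of two such sets is the larger of the two distances. Further, $v+t\mathbf 1\in\operatorname{cl}((\mathcal A_m^\downarrow)^c)$ if and only if no $y\in\mathcal A_m$ satisfies $v+t\mathbf 1<y$, that is, $t\ge\max_{y\in\mathcal A_m}\min_k(y_k-v_k)$. Maximizing over $v\in\mathcal P^\uparrow=\mathcal Y^\uparrow$ gives the identity. The bound follows from $\mathcal P_m^\uparrow=f(\mathcal X_m)^\uparrow$ and Assumption 1. ∎

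For a nonempty compact convex set $K\subset\mathbb R^d$, define
$$\psi_K(y)=\min_{z\in K}h_{\mathcal Y+K}(y+z),\qquad \mathcal S(K)=\{y\in\mathcal Y:\psi_K(y)=0\},\qquad g(K)=\mathbb D(\mathcal P^\uparrow,\mathcal S(K)^\uparrow).$$
We call the points of $\mathcal S(K)$ *$K$-supported*. They are the points at which a translate of $-K$ touches $\mathcal Y^\uparrow$ from below. When $K$ is a ball, this is the familiar exterior ball condition. The number $g(K)$ is the exclusion error incurred by returning exactly these points.

Let $\mathcal W$ be the set of points that minimize $w\cdot y$ over $\mathcal Y$ for some $w\in\Delta$. The exclusion error of the weighted-sum method is
$$g_\infty=\mathbb D(\mathcal P^\uparrow,\mathcal W^\uparrow).$$

Finally, call $y^*\in\mathcal P$ a *notch* if, for every $w\in\Delta$, some sequence $y_j\to y^*$ in $\mathcal Y\setminus\{y^*\}$ satisfies
$$\limsup_j\frac{w\cdot(y_j-y^*)}{\|y_j-y^*\|}<0.$$
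For example, let $d\ge2$ and let $\mathcal Y$ be the polygonal line through $(0,3,\dots,3)$, $(2,\dots,2)$, and $(3,0,\dots,0)$. The middle vertex is a notch, because the two edge vectors leaving it sum to $-\mathbf 1$.

**Lemma 3 (Properties of Supported Points).** *Let Assumption 1 hold.*

1. *On $\mathcal Y$, we have $0\le h_{\mathcal Y}\le\psi_{rK}\le\psi_{r'K}$ for $0<r\le r'$. Also, $\mathcal W\subseteq\mathcal S(K)$.*
2. *The function $r\mapsto g(rK)$ is nondecreasing, left-continuous, and at most $g_\infty$.*
3. *If $\max_{\mathcal A_m}\psi_K\to0$, then $\mathbb D(\mathcal A_m,\mathcal S(K))\to0$ and $G_m^{\rm ex}\ge g(K)-o_p(1)$.*
4. *Suppose $K$ has nonempty interior and smooth boundary. Then $\mathbb H(\mathcal S(rK),\mathcal W)\to0$ as $r\to\infty$. If $\mathcal P$ has a notch, then $g(K)>0$.*

*Proof.* The inequalities in Part 1 follow from (2) and $r'K=rK+(r'-r)K$. If $y$ and $z$ minimize the same weighted sum over $\mathcal Y$ and $K$, then $y+z$ minimizes it over $\mathcal Y+K$ and has depth zero. Thus $\mathcal W\subseteq\mathcal S(K)$.

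For Part 2, $\psi_{rK}(y)$ is continuous in $(r,y)$. Therefore the compact sets $\mathcal S(rK)$ decrease to $\mathcal S(r_0K)$ as $r\uparrow r_0$. Decreasing nonempty compact sets converge to their intersection in Hausdorff distance, which gives left-continuity. The other claims follow from Part 1.

For Part 3, compactness implies that $\psi_K$ is bounded away from zero on $\mathcal Y$ outside any neighborhood of $\mathcal S(K)$. Now use $g(K)\le G_m^{\rm ex}+\mathbb D(\mathcal A_m,\mathcal S(K))$.

For Part 4, suppose that $y\in\mathcal Y$, $z\in K$, and $h_{\mathcal Y+rK}(y+rz)=0$. By (2), $h_K(z)=0$. Separating $K$ from $\{v:v<z\}$ shows that the inward normal at $z$ can be scaled to a vector $w\in\Delta$. Also by (2),
$$z+(y-y')/r\notin\operatorname{int}K\quad\text{for all }y'\in\mathcal Y.\tag{3}$$
If $y$ were a notch, smoothness would make (3) fail at $y'=y_j$ for large $j$. A notch is therefore a Pareto point outside $\mathcal S(K)$, and so it lies outside the closed set $\mathcal S(K)^\uparrow$. This gives $g(K)>0$.

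If $y\in\bigcap_r\mathcal S(rK)$, the sets $\{z\in K:h_{\mathcal Y+rK}(y+rz)=0\}$ are nonempty and compact, and they decrease in $r$ by (2). Choose $z$ in all of them. Letting $r\to\infty$ in (3) gives $w\cdot(y-y')\le0$ for every $y'\in\mathcal Y$. Hence $\bigcap_r\mathcal S(rK)=\mathcal W$, and Hausdorff convergence follows. ∎

### 3.2 Saturation

We say that the sample is *$(K,\epsilon)$-saturated* if
$$\text{(S1)}\quad\mathbb D(\bar Z(\mathcal X_m),K)\le\epsilon,\qquad\qquad\text{(S2)}\quad\mathbb D(\mathcal Y+K,\bar F(\mathcal X_m))\le\epsilon.$$
Taking $K=\{0\}$ gives accurate estimates on a fine design, which is the setting of Ondes and Hunter (2026). In general, $K$ may be much larger than $\mathcal Y$. For $\lambda\in(0,1)$, we measure the flatness of its lower boundary by
$$\omega_K(\lambda,t)=\max\{\|z-z'\|:z,z'\in K,\ h_K(\lambda z'+(1-\lambda)z)\le t\}.$$
If $K$ is strictly convex, compactness gives $\omega_K(\lambda,t)\to0$ as $t\downarrow0$.

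**Proposition 1 (Gap Bounds from Saturation).** *Let Assumption 1 hold, and let the sample be $(K,\epsilon)$-saturated.*

1. *Every $y\in\mathcal A_m$ satisfies $\psi_K(y)\le2\epsilon$. Hence $G_m^{\rm in}\le2\epsilon+Cm^{-1/q}$.*
2. *For all $y\in\mathcal Y$ and $z\in K$, there are $y'\in\mathcal A_m$ and $z'\in K$ with $y'+z'\le y+z+2\epsilon\mathbf 1$. Hence $\min_{\mathcal A_m}w\cdot y\le\min_{\mathcal Y}w\cdot y+2\epsilon$ for every $w\in\Delta$.*
3. *For every $\lambda\in(0,1)$, with $\omega=\omega_K(\lambda,2\epsilon)$,*
$$g(\lambda K)-\omega\le G_m^{\rm ex}\le g(K/\lambda)+\omega+2\epsilon.$$

*Proof.* For Part 1, let $x$ be returned, set $y=f(x)$, and choose $z\in K$ within $\epsilon$ of $\bar Z(x)$. If $h_{\mathcal Y+K}(y+z)>2\epsilon$, some $v\in\mathcal Y+K$ satisfies $v<y+z-2\epsilon\mathbf 1$. Then (S2) gives a design point $x'$ with
$$\bar F(x')\le v+\epsilon\mathbf 1<y+z-\epsilon\mathbf 1\le\bar F(x),$$
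which is impossible. The inclusion bound follows from Lemma 2 and Lemma 3 Part 1.

For Part 2, (S2) gives an estimate that is at most $y+z+\epsilon\mathbf 1$. Since the design is finite, some nondominated estimate $\bar F(x')$ satisfies the same bound. Take $y'=f(x')$ and $z'\in K$ within $\epsilon$ of $\bar Z(x')$. For the last claim, choose $y$ and $z$ to minimize the weighted sum over $\mathcal Y$ and $K$.

For Part 3, write $z''=\lambda z'+(1-\lambda)z$. First, let $y\in\mathcal A_m$, with $z$ as in Part 1. Choose a nondominated point $y'+\lambda z'$ of $\mathcal Y+\lambda K$ satisfying $y'+\lambda z'\le y+\lambda z$. Then $y'\in\mathcal S(\lambda K)$ and $y'+z''\le y+z$, so
$$h_K(z'')\le h_{\mathcal Y+K}(y'+z'')\le2\epsilon.$$
It follows that $\|z-z'\|\le\omega$ and $y'\le y+\omega\mathbf 1$. Thus $\mathbb D(\mathcal A_m^\uparrow,\mathcal S(\lambda K)^\uparrow)\le\omega$, and the triangle inequality gives the lower bound.

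Second, let $y\in\mathcal S(K/\lambda)$, and choose $z\in K$ with $h_{\mathcal Y+K/\lambda}(y+z/\lambda)=0$. Take $y',z'$ from Part 2. Adding $(1/\lambda-1)z$ to the inequality there yields
$$y'+z''/\lambda\le y+z/\lambda+2\epsilon\mathbf 1.$$
By (2), $h_K(z'')\le2\lambda\epsilon$. Hence $\|z-z'\|\le\omega$ and $y'\le y+(\omega+2\epsilon)\mathbf 1$. Thus $\mathbb D(\mathcal S(K/\lambda)^\uparrow,\mathcal A_m^\uparrow)\le\omega+2\epsilon$, which gives the upper bound. ∎

## 4 Analysis Under Log-Concave Errors

### 4.1 The Error Body

Define
$$\Lambda(\zeta)=\ln \mathrm E\,e^{\zeta\cdot Z},\qquad I(z)=\sup_\zeta\{\zeta\cdot z-\Lambda(\zeta)\},\qquad K_\theta=\{z:I(z)\le\theta\},\qquad\theta_m=\frac{\ln m}{n}.$$
We use the following published facts.

- **(F1)** Convolutions and marginals of log-concave densities are log-concave (Prékopa 1973).
- **(F2)** A real log-concave random variable is at most its mean with probability at least $1/e$ (Lovász and Vempala 2007).
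- **(F3)** A log-concave density $\phi$ on $\mathbb R^d$ with mean $z$ satisfies $\phi(z)\ge e^{-d}\sup\phi$ (Fradelizi 1997).
- **(F4)** Suppose $Z$ has a density and $\{\Lambda<\infty\}$ is open. Then $I$ is finite exactly on the interior of the convex support of $Z$. There it is smooth and strictly convex, and $\nabla I$ is the inverse of $\nabla\Lambda$ (Barndorff-Nielsen 1978, Chapter 9).

Every integrable log-concave density has exponentially decaying tails. Applying this fact to the exponentially tilted densities shows that $\{\Lambda<\infty\}$ is open, so (F4) applies. We may also fix $s>0$ with $\mathrm E\,e^{s\|Z\|}\le2$. Taking $\zeta$ to be $\pm s$ times a coordinate vector gives
$$s\|z\|\le I(z)+\ln2.\tag{4}$$
Consequently, $K_0=\{0\}$, and for $\theta>0$ the set $K_\theta$ is compact and strictly convex, with nonempty interior and smooth boundary $\{I=\theta\}$.

**Lemma 4 (Uniform Continuity of the Error Body).** *Under Assumption 2, $\sup_{\theta\ge0}\mathbb H(K_\theta,K_{\theta+\kappa})\to0$ as $\kappa\downarrow0$.*

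*Proof.* If $z\in K_{\theta+\kappa}$, convexity gives $\theta z/(\theta+\kappa)\in K_\theta$. The distance between these points is $\kappa\|z\|/(\theta+\kappa)$. For $\theta\ge\sqrt\kappa$, it is at most $(\kappa+\sqrt\kappa)/s$ by (4). Otherwise, it is at most the largest norm in $K_{\kappa+\sqrt\kappa}$, and these compact sets decrease to $\{0\}$. ∎

### 4.2 The Inclusion Error

The next theorem allows $\theta_m\to\infty$. In that case the relevant deviations are unbounded, and Cramér's theorem alone does not suffice.

**Theorem 1 (Saturation and Inclusion Consistency).** *Let Assumptions 1 and 2 hold, and suppose $n/\ln\ln m\to\infty$. For every $\epsilon>0$, the sample is $(K_{\theta_m},\epsilon)$-saturated with probability tending to one. In particular, $G_m^{\rm in}\to0$.*

*Proof.* Set $\eta=\epsilon/5$, and fix $\kappa>0$ so that the supremum in Lemma 4 is at most $\eta$. Write $\theta=\theta_m$ and $R=\eta+(\theta+2)/s$. Since $R=O(\ln m)$, we have $R^d=e^{o(n)}$. We proceed in three steps.

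First, we prove (S1). Markov's inequality gives
$$\mathrm P\{\|\bar Z(x)\|>R\}\le2^ne^{-nsR}\le e^{-n}/m.$$
Cover $[-R,R]^d$ by at most $CR^d$ closed cubes of side $\eta$. A cube disjoint from $K_{\theta+\kappa}$ lies in a half-space $\{v:\zeta\cdot(v-z)\ge0\}$, where $I(z)=\theta+\kappa$ and $\zeta=\nabla I(z)$. By Chernoff's bound, it contains $\bar Z(x)$ with probability at most $e^{-nI(z)}=e^{-n\kappa}/m$. Outside an event of probability at most $e^{-n}+CR^de^{-n\kappa}\to0$, every averaged error is therefore within $2\eta$ of $K_\theta$.

Second, suppose $\theta>\kappa$. We show that
$$\mathrm P\{\|\bar Z(x)-z\|\le\eta\}\ge cR^{-d}e^{n\kappa}/m\quad\text{for all }z\in K_{\theta-\kappa}.\tag{5}$$
Let $\zeta=\nabla I(z)$, and let $\tilde{\mathrm P}$ tilt each of the $n$ errors by $e^{\zeta\cdot Z-\Lambda(\zeta)}$. The tilted law of one error has mean $z$ and relative entropy $I(z)$ with respect to the original law. The entropy inequality gives $s\tilde{\mathrm E}\|Z\|\le I(z)+\ln2$. Hence $\|z\|\le\tilde{\mathrm E}\|\bar Z\|\le R$.

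By (F1), $\bar Z$ has a log-concave density $\phi$ under $\tilde{\mathrm P}$. By (F2) and Markov's inequality, the set
$$\mathcal H=\{v:\|v\|\le4R,\ \zeta\cdot(v-z)\le0\}$$
has $\phi$-mass at least $1/e-1/4>1/9$. Set $t=\eta/(5R)$. By (F3),
$$\phi(z+t(v-z))\ge\phi(z)^{1-t}\phi(v)^t\ge e^{-d}\phi(v).$$
Thus $z+t(\mathcal H-z)$ has $\phi$-mass at least $(t/e)^d/9$. When $\bar Z$ lies in this set, $\|\bar Z-z\|\le\eta$ and
$$\frac{d\mathrm P}{d\tilde{\mathrm P}}=e^{-n(\zeta\cdot\bar Z-\Lambda(\zeta))}\ge e^{-nI(z)}\ge\frac{e^{n\kappa}}m.$$
This proves (5).

Third, we prove (S2). If $\theta\le\kappa$, then $K_\theta$ lies within $\eta$ of zero. On the event in the first step, all averaged errors then have norm at most $3\eta$, so (S2) holds for large $m$.

If $\theta>\kappa$, take $\eta$-nets of $\mathcal Y$ and $K_{\theta-\kappa}$ with at most $CR^d$ pairs of net points in total. Say that a pair $(y,z)$ is *matched* if some design point satisfies $\|f(x)-y\|\le\eta$ and $\|\bar Z(x)-z\|\le\eta$. By Lemma 1, independence, and (5), some pair is unmatched with probability at most
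$$CR^d\exp(-cR^{-d}e^{n\kappa})\to0.$$
When all pairs are matched, every point of $\mathcal Y+K_\theta$ is within $5\eta$ of an estimate. The inclusion claim follows from Proposition 1. ∎

### 4.3 The Exclusion Error in the Critical Regime

Write $g^+(K)=\lim_{r\downarrow1}g(rK)$.

**Theorem 2 (Limit of the Gap).** *Let Assumptions 1 and 2 hold, and suppose $\theta_m\to\theta<\infty$.*

1. *If $\theta=0$, then $G_m\to0$.*
2. *If $\theta>0$, then for every $\tau>0$,*
$$\mathrm P\{g(K_\theta)-\tau\le G_m^{\rm ex}\le G_m\le g^+(K_\theta)+\tau\}\to1.$$
*Thus $G_m\to g(K_\theta)$ unless $r\mapsto g(rK_\theta)$ jumps at $r=1$. Among the rescaled problems $tf$, $t>0$, this exception occurs for at most countably many $t$.*
3. *If $\theta>0$ and $\mathcal P$ has a notch, then $g(K_\theta)>0$.*

*Proof.* By Theorem 1 and Lemma 4, the sample is $(K_\theta,\epsilon)$-saturated with probability tending to one for each $\epsilon>0$. Part 1 follows from Proposition 1 Parts 1 and 2 with $K=\{0\}$.

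For Part 2, use Lemma 3 to choose $\lambda<1$ such that $g(\lambda K_\theta)\ge g(K_\theta)-\tau/2$ and $g(K_\theta/\lambda)\le g^+(K_\theta)+\tau/2$. By strict convexity, we may choose $\epsilon$ such that $\omega_{K_\theta}(\lambda,2\epsilon)+2\epsilon\le\tau/2$. Proposition 1 gives the bounds. Replacing $f$ by $tf$ replaces $g(K)$ by $tg(K/t)$, and a monotone function has at most countably many jumps.

Part 3 follows from Lemma 3 Part 4. ∎

Part 1 is already implied by Ondes and Hunter (2026) and is included for completeness.

## 5 Analysis Under Normal and Laplace Errors

### 5.1 Normal Errors

Let $Z\sim N(0,\Sigma)$ with $\Sigma$ positive definite. Write $|z|=(z^\top\Sigma^{-1}z)^{1/2}$ and $B=\{z:|z|\le1\}$. For $\alpha\in(0,1)$, set
$$\rho=\sqrt{\frac{2\ln m}{n}},\qquad L=\ln\frac{n\ln m}{\alpha},\qquad\delta=m^{-1/q}+\sqrt{\frac Ln}.$$
Then $K_{\theta_m}=\rho B$. In this case, saturation needs no growth condition on $n$. The proof of the following lemma is in Appendix A.1.

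**Lemma 5 (Normal Saturation).** *Let Assumptions 1 and 2 hold with normal errors. For all $m\ge16$, $n\ge1$, and $\alpha\in(0,1)$, the sample is $(\rho B,\epsilon)$-saturated with probability at least $1-\alpha$, where*
$$\epsilon=C\Big(m^{-1/q}+\min\Big\{\frac{L}{\sqrt{n\ln m}},\sqrt{\frac Ln}\Big\}\Big).$$

**Theorem 3 (Two-Sided Finite-Sample Bound).** *Under the conditions of Lemma 5, the following hold with probability at least $1-\alpha$. The inclusion error satisfies*
$$G_m^{\rm in}\le C\Big(m^{-1/q}+\frac{L}{\sqrt{n\ln m}}\Big),\tag{6}$$
*and, simultaneously for all $\lambda\in[1/2,1)$,*
$$g(\lambda\rho B)-\frac{C\delta}{\sqrt{1-\lambda}}\le G_m^{\rm ex}\le G_m\le g(\rho B/\lambda)+\frac{C\delta}{\sqrt{1-\lambda}}.\tag{7}$$

*Proof.* We apply Proposition 1 on the event in Lemma 5. Part 1 gives (6) and $G_m^{\rm in}\le C\delta$. Since $\epsilon\le C\delta$, it remains to bound $\omega$.

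For $z,z'\in\rho B$ and $z''=\lambda z'+(1-\lambda)z$, we have $|z''|^2\le\rho^2-\lambda(1-\lambda)|z-z'|^2$. Therefore
$$h_{\rho B}(z'')\ge\frac{\rho-|z''|}{|\mathbf 1|}\ge\frac{\lambda(1-\lambda)|z-z'|^2}{2\rho|\mathbf 1|},$$
and $\omega_{\rho B}(\lambda,2\epsilon)^2\le C\rho\epsilon/(1-\lambda)$. Further, $\rho\epsilon\le C(\rho m^{-1/q}+L/n)$.

If $n\le m^{1/q}$, then $\rho m^{-1/q}\le\sqrt{2\ln m}\,m^{-1/(2q)}/n\le CL/n$. Otherwise, $\ln m\le qL$, so $\rho\le C\delta$. In both cases $\rho\epsilon\le C\delta^2$, and (7) follows. ∎

Refining the design acts on the two errors in opposite directions. The effective sample size in (6) is $n\ln m$, whereas the one that determines $\rho$ is $n/\ln m$. If $\mathcal Y^\uparrow$ is convex, then $\mathcal P\subseteq\mathcal W$ and $g$ vanishes. In that case, (7) replaces $\ln m$ in (1) by $\ln(n\ln m)$.

**Corollary 1 (Weighted-Sum Limit).** *Let Assumptions 1 and 2 hold with normal errors, and suppose $n/\ln m\to0$. The choice $n=1$ is allowed.*

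1. *We have $\mathbb D(\mathcal A_m,\mathcal W)\to0$ and $\sup_{w\in\Delta}(\min_{\mathcal A_m}w\cdot y-\min_{\mathcal Y}w\cdot y)\to0$.*
2. *Suppose also that $n/\ln\ln m\to\infty$, or that the unique minimizers of weighted sums over $\mathcal Y$ are dense in $\mathcal W\cap\mathcal P$. Then $G_m\to g_\infty$.*

*Proof.* For fixed $\alpha$, the value of $\epsilon$ in Lemma 5 tends to zero for every sequence $n$. Since $\rho\to\infty$, Proposition 1 and Lemma 3 Part 1 give $\max_{\mathcal A_m}\psi_{rB}\to0$ for each fixed $r$. Lemma 3 Parts 3 and 4 now give the first limit in Part 1. The second follows from Proposition 1 Part 2.

For Part 2, Part 1 gives $G_m\ge g_\infty-o_p(1)$. Under the first condition, $\delta\to0$, so (7) with $\lambda=1/2$ gives the reverse inequality. Under the second, fix $\tau>0$ and choose finitely many unique minimizers forming a $\tau$-net of $\mathcal W\cap\mathcal P$. By Part 1 and compactness, the distance from each of them to $\mathcal A_m$ tends to zero. Every point of $\mathcal W$ lies weakly above a point of $\mathcal W\cap\mathcal P$. Hence $G_m^{\rm ex}\le g_\infty+\tau+o_p(1)$, and (6) completes the proof. ∎

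Thus each returned point nearly solves a weighted-sum problem, and each weighted-sum problem is nearly solved by a returned point, although the algorithm never forms a weighted sum.

### 5.2 Laplace Errors

By *Laplace errors*, we mean that $Z$ has independent components with density $(2\beta)^{-1}e^{-|z|/\beta}$. The next theorem shows that the growth condition in Theorem 1 cannot be weakened. Its proof is in Appendix A.2. Let $y_*$ be the vector of componentwise minima of $f$.

**Theorem 4 (Sharp Inclusion Threshold).** *Let Assumptions 1 and 2 hold with Laplace errors and $d\ge2$. Suppose $\beta\ln\ln m/n\to\gamma\in(0,\infty]$.*

1. *If $\gamma<\infty$, then $G_m^{\rm in}\le(1-1/d)\gamma+o_p(1)$.*
2. *Every $y\in\mathcal Y$ with $\|y-y_*\|_1<(d-1)\gamma$ satisfies $\mathbb D(\{y\},\mathcal A_m)\to0$. In particular, if $\gamma=\infty$, then $\mathbb H(\mathcal A_m,\mathcal Y)\to0$.*
3. *For $f(x)=x\mathbf 1$ on $[0,1]$, we have $G_m=G_m^{\rm in}\to\min\{1,(1-1/d)\gamma\}$.*

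When $n=o(\ln\ln m)$, the returned images therefore fill the entire image set, including its worst points, even if $n\to\infty$. For $d=2$, the objective in Part 3 is that of test problem (28) in Ondes and Hunter (2026).

### 5.3 A Necessary and Sufficient Condition for Consistency

**Theorem 5 (Consistent Allocations).** *Fix $d\ge2$ and a normal or Laplace error law, and let Assumption 2 hold. Then $G_m\to0$ for every problem satisfying Assumption 1 if and only if $n/\ln m\to\infty$.*

*Proof.* Sufficiency is Theorem 2 Part 1. For necessity, pass to a subsequence on which $\theta_m\ge\theta_0>0$.

For normal errors, set $r=\sqrt{2\theta_0}$. Lemma 5, Proposition 1, and Lemma 3 Part 1 give $\max_{\mathcal A_m}\psi_{rB}\to0$. By Lemma 3 Parts 3 and 4, consistency fails on every problem with a notch.

For Laplace errors, pass to a further subsequence on which $\ln\ln m/n$ converges in $[0,\infty]$. If the limit is positive, apply Theorem 4 Part 3. Otherwise, Theorem 1 and Proposition 1 give $\max_{\mathcal A_m}\psi_{K_{\theta_m}}\to0$.

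Here $\Lambda(\zeta)=-\sum_k\ln(1-\beta^2\zeta_k^2)$ has Hessian at least $2\beta^2$ times the identity. By (F4),
$$I(v)\le I(z)+\nabla I(z)\cdot(v-z)+\|v-z\|_2^2/(4\beta^2).$$
Thus each boundary point $z$ of $K_\theta$ lies in a Euclidean ball of radius $2\beta^2\|\nabla I(z)\|_2$ contained in $K_\theta$. Convexity gives $\nabla I(z)\cdot z\ge\theta$. Together with (4), this bounds the radius below by some $r>0$, uniformly over $\theta\ge\theta_0$.

By monotonicity of depth, the minimum defining $\psi_{K_\theta}(y)$ is attained at a boundary point $z$. Replacing $K_\theta$ by a contained ball of radius $r$ through $z$ can only lower the depth. Hence $\psi_{rB_2}\le\psi_{K_\theta}$, where $B_2$ is the Euclidean unit ball. Lemma 3 again shows that consistency fails at a notch. ∎

For $d=1$, Lemma 2 gives $G_m=G_m^{\rm in}$. The gap then vanishes whenever $n/\ln\ln m\to\infty$, and under normal errors it vanishes even with $n=1$. In this error model, the need for more than logarithmic replication comes from the second objective.

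### 5.4 Examples

**Example 1 (An Abrupt Transition).** Let $f(x)=(\cos x,\sin x)$ on $[0,\pi/2]$, with independent $N(0,\sigma^2)$ errors. Every feasible point is efficient.

If $r\le1$, every $y\in\mathcal Y$ is $rB_2$-supported, with $z=-ry$. Indeed, $y'+z'<(1-r)y$ with $y'\in\mathcal Y$ and $z'\in rB_2$ would imply $1=\|y'\|_2<\|(1-r)y-z'\|_2\le1$. Conversely, a disc that touches $\mathcal Y^\uparrow$ from below at a point other than an endpoint is internally tangent to the arc, so its radius is at most one. For $r>1$, only the endpoints are supported, and $g(rB_2)=1-1/\sqrt2$.

Applying Theorem 2 and Corollary 1 along subsequences gives
$$G_m\to\begin{cases}0,&\text{if }\liminf n/\ln m>2\sigma^2,\\[2pt]1-1/\sqrt2,&\text{if }\limsup n/\ln m<2\sigma^2.\end{cases}$$
At $n=2\sigma^2\ln m$, the output changes from the whole front to its two endpoints.

**Example 2 (More Replications Can Destroy Consistency).** Let $Z$ be uniform on $[-1,1]^d$, and let $\mathcal P$ have a notch. By (F4), $K_\theta$ converges to the cube as $\theta\to\infty$. For $n=\lceil\sqrt{\ln m}\rceil$, Theorem 1 therefore gives saturation with $K=[-1,1]^d$. Proposition 1, with $z=-\mathbf 1$ in Part 2, shows that $G_m\to0$. By Theorem 2, consistency is lost at $n=\lceil\ln m\rceil$ and restored at $n=\lceil(\ln m)^2\rceil$.

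## 6 Concluding Remarks

The two components of the exclusion–inclusion gap share an upper bound when all estimates are accurate, but they separate on over-refined designs. Under log-concave errors, removing dominated points requires only $n\gg\ln\ln m$, whereas covering a nonconvex front can require $n\gg\ln m$. Between these scales, every returned decision is nearly weakly Pareto optimal, yet whole regions of the front may be absent. Further simulation of the returned decisions cannot restore those regions.

We do not determine the limit in Theorem 2 at a jump of $g$. We also leave open the exact exclusion limit for normal errors when $n=O(\ln\ln m)$ and the density condition in Corollary 1 fails. Error laws that vary with the decision would call for a different body at each point and are a natural next case.

## A Proofs for Normal and Laplace Errors

### A.1 Proof of Lemma 5

*Proof.* Let $u=\sqrt{2\ln m}$ and $\nu=\min\{L/u,\sqrt L\}$. The vectors $\xi(x)=\sqrt n\,\Sigma^{-1/2}\bar Z(x)$ are independent and standard normal. In these coordinates, $\rho B$ is the Euclidean ball of radius $u$. We use $L\ge1$, $u\sqrt n\le\sqrt2e^{L/2}$, and $e^{-L}\le\alpha$.

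For (S1), set $t^2=u^2+2c_1L$ with $c_1\ge1$. Since $\mathrm P\{\|\xi\|_2>t\}\le Ct^de^{-t^2/2}$,
$$\mathrm P\{\max_x\|\xi(x)\|_2>t\}\le Cc_1^{d/2}e^{-(c_1-d/2)L}\le e^{-L}/2$$
for a sufficiently large constant $c_1$. Also, $t-u\le\min\{c_1L/u,\sqrt{2c_1L}\}\le C\nu$. This proves (S1).

For (S2), let $c_2\ge1$ be a constant chosen below. If $u^2\le c_2L$, then $u\le c_2\nu$. On the preceding event, all averaged errors and all points of $\rho B$ have norm at most $C\nu/\sqrt n$. Then (S2) follows from Assumption 1.

Otherwise, $\nu=L/u$. Set $t_0=(u^2-c_2L)^{1/2}$, so that $u-t_0\le c_2\nu$. The Euclidean ball of radius $t_0$ has a Euclidean $(1/u)$-net with at most $(3u^2)^d$ points. For each net point $v$,
$$\mathrm P\{\|\xi-v\|_2\le1/u\}\ge cu^{-d}e^{-(t_0+1/u)^2/2}\ge cu^{-d}e^{c_2L/2}/m.$$
Apply Lemma 1 with $\eta=\max\{Am^{-1/q},1/(u\sqrt n)\}$. It gives an $\eta$-net of $\mathcal Y$ with at most $A(u\sqrt n)^q$ points, each within $\eta$ of the images of at least $am(u\sqrt n)^{-q}$ design points.

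Call a pair of net points $(y,v)$ matched if some design point satisfies $\|f(x)-y\|\le\eta$ and $\|\xi(x)-v\|_2\le1/u$. Some pair is unmatched with probability at most
$$Ce^{(d+q/2)L}\exp\big(-ce^{(c_2-d-q)L/2}\big),$$
where $c,C$ do not depend on $c_2$. For sufficiently large $c_2$, this is at most $e^{-L}/2$ for all $L\ge1$. When all pairs are matched, every point of $\mathcal Y+\rho B$ is within $2\eta+C(c_2\nu+2/u)/\sqrt n$ of an estimate. Since $1/u\le\nu$, this proves (S2). ∎

### A.2 Proof of Theorem 4

*Proof.* By scaling and translation, assume that $\beta=1$ and $y_*=0$. Let $N=\ln m$. Let $\Phi$ be the distribution function of a sum of $n$ standard Laplace variables, and set $\Psi(v)=\prod_k\Phi(v_k)$.

We need two tail comparisons. First,
$$\Phi(v-t)\ge e^{-t}\Phi(v)\quad\text{for }t\ge0,\tag{8}$$
because the Laplace density has this property, and convolution and integration preserve it. Second, for fixed $t>0$ and all sufficiently large $n$,
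$$\Phi(v)\le e^{-n^3}\quad\Longrightarrow\quad\Phi(v+nt)\ge\tfrac12e^{nt}\Phi(v).\tag{9}$$
To prove (9), write the sum as a difference of two independent gamma variables. Its density at $-r\le0$ is
$$\frac{e^{-r}}{((n-1)!)^2}\int_0^\infty(r+a)^{n-1}a^{n-1}e^{-2a}\,da.$$
Hence $\Phi(-r)=e^{-r}Q(r)$, where $Q$ is a polynomial of degree $n-1$ with nonnegative coefficients and $Q(0)=1/2$. The hypothesis of (9) forces $r=-v\ge n^3-1$. Then $Q(r-nt)\ge(1-nt/r)^nQ(r)\ge Q(r)/2$, as required.

For Part 1, we have $n\sim(\ln N)/\gamma$. Fix $t>(1-1/d)\gamma$ and $\eta>0$, and let $x$ be a design point with $h_{\mathcal Y}(f(x))>t+\eta$. By Lemma 1, at least $cm$ design points $x'$ satisfy $f(x')<f(x)-t\mathbf 1$. Conditioning on $S=n\bar Z(x)$ gives
$$\mathrm P\{x\text{ is returned}\}\le\mathrm E\exp\big(-cm\Psi(S+nt\mathbf 1)\big).\tag{10}$$
The variables $T_k=-\ln\Phi(S_k)$ are independent standard exponentials. Their sum $T$ exceeds $2N$ with probability $o(1/m)$. Split the remaining event according to the set of indices with $T_k\ge n^3$, and let $j$ be the size of this set.

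If $j=0$, the contribution to (10) is at most $\exp(-cme^{-dn^3})=o(1/m)$. If $j\ge1$, then (9) gives $\Psi(S+nt\mathbf 1)\ge2^{-d}e^{jnt-T}$. On this event, the subdensity of $T$ at $r$ is at most $n^{3d}r^{j-1}e^{-r}$. The contribution is therefore at most
$$n^{3d}(2N)^{j-1}\int_0^\infty e^{-r}\exp(-cme^{jnt-r})\,dr\le\frac{Cn^{3d}N^{j-1}e^{-jnt}}m.$$
This is $o(1/m)$, because $jt/\gamma>j(1-1/d)\ge j-1$. A union bound over $x$ and Lemma 2 prove Part 1.

For Part 2, choose $t$ with $\|y\|_1<t<(d-1)\gamma$. For small fixed $\eta>0$, the set $U=\{x\in\mathcal X_m:\|f(x)-y\|\le\eta\}$ has at least $cm$ points, and $\|f(x)\|_1\le t$ on $U$.

Let $M=\lceil N/(\ln N)^2\rceil$. For each vector $i$ of $d$ positive integers with sum $M$, define $v^i$ by
$$\Phi(v^i_k)=(m\ln N)^{-i_k/M},\qquad k=1,\dots,d.$$
There are $\binom{M-1}{d-1}=N^{d-1-o(1)}$ such vectors. Put $p_i(x)=\mathrm P\{n\bar F(x)\le v^i\}$. Since $f\ge0$, we have $p_i(x)\le1/(m\ln N)$ for all $x$. By (8), $p_i(x)\ge e^{-nt}/(m\ln N)$ for $x\in U$. Therefore
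$$\mu:=\sum_i\sum_{x\in U}p_i(x)\ge N^{d-1-o(1)}e^{-nt}\to\infty.$$

Let $V$ count the pairs $(i,x)$ with $x\in U$ for which $x$ is the only design point satisfying $n\bar F(x)\le v^i$. Every such $x$ is returned. By independence and a union bound, $\mathrm EV\ge(1-1/\ln N)\mu$.

If $i\ne i'$, then $\sum_k\max\{i_k,i'_k\}\ge M+1$. Hence, for a given $x$, the vector $n\bar F(x)$ lies below both $v^i$ and $v^{i'}$ with probability at most $m^{-1-1/M}$. Dropping the uniqueness requirement in the second moment gives
$$\mathrm EV^2\le\mu^2+\mu+M^{2d}e^{-N/M}=\mu^2+\mu+o(1).$$
Thus $\mathrm P\{V>0\}\ge(\mathrm EV)^2/\mathrm EV^2\to1$. Since $\eta$ is arbitrary, the first claim follows. If $\gamma=\infty$, applying it to finite nets of $\mathcal Y$ gives the second.

For Part 3, $G_m^{\rm ex}$ is the smallest returned $x$, and by Lemma 2, $G_m^{\rm in}$ is the largest. Parts 1 and 2 give matching bounds on the latter. ∎
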